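# Worst-Case Approximation Guarantees for the Cross-Entropy Algorithm on Max-Min Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—This article analyzes the cross-entropy (CE) algorithm on an NP-hard class of problems: maximizing over $\{0,1\}^n$ the minimum of $k$ linear functions with bounded coefficients. The class contains Closest String. We write $L=\ln(kn)$ and assume that $L$ is at most a small constant times $n$.**

**For coefficients $\pm1$, integer offsets, constant sample size and a small smoothing parameter, we prove that CE with bounded sampling probabilities comes within $O(n^{2/3}L^{1/3})$ of the optimum of the linear relaxation after $O(n^2)$ expected evaluations. If CE also moves slightly towards the uniform distribution when selection ends in a tie, the error drops to $O(\sqrt{nL})$. This is the worst-case guarantee of linear programming with randomized rounding, obtained from fitness comparisons alone. For superpolynomial $k$, no black-box algorithm with polynomially many evaluations improves it by more than a constant factor. In contrast, simulated annealing with a prescribed monotone schedule, the (1+1) EA and strictly elitist ant algorithms have worst-case error $\Omega(n/\ln n)$ in polynomial time, already for $k=n$.**

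**For real coefficients in $[-1,1]$, we prove error $O(n^{4/5}L^{1/5})$ without the tie rule, for suitable parameters that include large samples. A small linear error is still guaranteed when an adversary changes every fitness value by a small multiple of $\sqrt{n/L}$.**

**Index Terms—Cross-entropy algorithm, estimation of distribution algorithms, stochastic runtime, approximation guarantees, Closest String, randomized rounding.**

## I. Introduction

The cross-entropy (CE) algorithm [2] maintains a probability distribution on the search space, draws a sample from it, and moves the distribution towards the best part of the sample. On bit strings it is an estimation of distribution algorithm (EDA). It coincides with the basic form of population-based incremental learning (PBIL) [3] and contains the univariate marginal distribution algorithm (UMDA).

Wu, Kolonko and Möhring [1] proved polynomial stochastic runtimes of CE on OneMax and LeadingOnes. They found that CE can be polynomially faster than the known bound for 1-ANT, and that it benefits from keeping its probabilities away from 0 and 1. Their motivation was the practical success of CE on NP-hard problems, and they proposed simple instances of such problems for future study. We address the question behind that proposal. Is there an NP-hard problem on which CE finds good solutions for *every* instance, while the standard single-solution heuristics do not?

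We consider the functions

$$g(x)=\min_{1\le j\le k}\ell_j(x),\qquad \ell_j(x)=a_j\cdot x+b_j,\qquad a_j\in[-1,1]^n, \tag{1}$$

to be maximized over $S=\{0,1\}^n$. We call the $\ell_j$ *rows*. The value of the linear relaxation is $g^*=\max_{y\in[0,1]^n}g(y)$, and it is at least $\max_S g$.

If all $a_j\in\{-1,1\}^n$ and all $b_j\in\mathbb Z$, we call $g$ a MinOneMax function. Each row is then an integer constant plus $\mathrm{OM}_z(x)$, the number of positions in which $x$ agrees with some string $z$. Maximizing $\min_j\mathrm{OM}_{z_j}(x)$ is the NP-hard Closest String problem [10]. Every integer-valued $f$ that changes by at most 1 per bit flip is a MinOneMax function with $k\le2^n$, because $f(x)=\min_z(f(z)+\|x-z\|_1)$. Thus $\ln k$ measures the complexity of such a landscape.

Solving the relaxation and rounding at random gives a solution of value $g^*-O(\sqrt{n\ln(kn)})$, see [11], [12]. Closest String also has an approximation scheme [13], and these problem-specific methods have smaller error when the optimal radius is small. They all read the rows. CE sees only the ranking of the bit strings that it samples.

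Since [1], the runtime of univariate EDAs has been studied intensively, see the survey [4]. There are sharper bounds for OneMax and LeadingOnes [5], [6], and there are advantages over hill climbers on jump functions [7] and on randomly perturbed OneMax [8]. Wu, Möhring and Lai [9] analyzed CE on special traveling salesman instances, with one elite solution and no smoothing. For minima of linear functions under a cardinality constraint, Bian et al. [14] determined for which cardinality bounds the (1+1) EA finds exact optima in polynomial time. Sutton [15] proved fixed-parameter bounds for a genetic algorithm on Closest String. We know of no published result giving an EDA the guarantee of randomized rounding on an NP-hard problem.

Derivative-free methods for concave or nearly concave functions, such as [16], evaluate the function at fractional points. CE cannot do this. Moreover, the expectation of $g$ under a product distribution is in general not concave in the probabilities, and truncated selection distorts it further.

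Our results are as follows, with $L=\ln(kn)$ at most a small constant times $n$.

- **Theorem 1** treats MinOneMax with constant sample size and a small smoothing parameter. The algorithm of [1], with wide probability bounds, reaches error $O(n^{2/3}L^{1/3})$ in $O(n^2)$ expected evaluations. One additional rule for ties reduces the error to $O(\sqrt{nL})$.
- **Theorem 2** treats real coefficients, large samples and adversarial perturbations, without the additional rule. Its best error is $O(n^{4/5}L^{1/5})$.
- **Theorem 3** shows that $\sqrt{nL}$ is the optimal black-box error when $k$ is large compared with the budget. It also shows that two broad classes of single-solution heuristics need $\exp(n^{\Omega(1)})$ evaluations to match these guarantees for $k=n$.

Several ingredients are known. The expected CE update is a natural gradient step [17]. Relative entropy to a fixed comparison point is the usual potential for multiplicative updates [18]. The tie rule is a form of the model mutation in PBIL [3], and it acts like the barriers used in bandit optimization [19]. Our estimate (10) is related to boundary estimates for intersections of halfspaces [20], [21]. The main new step is Lemma 1 and its use in Lemma 6, which carry the concavity of $g$ through rank-based selection on the discrete cube.

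Section II defines the algorithm, Section III states the results, and Section IV concludes. The proofs of the theorems are in the Appendix.

## II. The Algorithm

A model is a vector $p\in(0,1)^n$. It generates $x\in S$ with independent bits and $\mathbf P(x_i=1)=p_i$. We write $\mathbf 1$ for the all-ones vector.

**Algorithm 1** (CE for a fitness function $f$).

*Parameters:* sample size $N$, elite size $M<N$, smoothing parameter $\rho\in(0,1]$, probability bound $\delta\in(0,\frac12)$, and tie weight $\eta\in[0,1]$ with $\rho(1+\eta)\le1$.

Put $p_0=\frac12\mathbf 1$. For $t=0,1,2,\dots$:

1. Draw $N$ independent solutions from $p_t$.
2. Sort them so that $f(X^{[1]})\ge\dots\ge f(X^{[N]})$, breaking ties at random.
3. Put $w_t=\frac1M\sum_{m\le M}X^{[m]}$. Put $I_t=1$ if $f(X^{[M]})=f(X^{[M+1]})$, and $I_t=0$ otherwise.
4. Compute
$$(1-\rho)p_t+\rho w_t+\rho\eta I_t\left(\tfrac12\mathbf 1-p_t\right), \tag{2}$$
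and obtain $p_{t+1}$ by clipping every entry to $[\delta,1-\delta]$.

For $\eta=0$ this is the algorithm of [1] with the probability bounds used there for LeadingOnes, except that our $\delta$ is larger. Breaking ties by sample index, as in [1], gives the same process in distribution. For $\eta>0$, a tie at the elite threshold mixes a little of the initial model into the update. In both cases the algorithm uses only comparisons.

We denote by $\tau(v)$ the number of iterations up to and including the first one that samples a solution of fitness at least $v$. The runtime is the number $N\tau(v)$ of evaluations. Throughout, $n$ is sufficiently large and $L$ is any number with $L\ge\ln(kn)$. An upper bound on $k$ therefore suffices to set the parameters.

## III. Main Results

### A. A universal inequality for selection

Fix a model $p$, let $x$ be drawn from it, and put $\sigma_i^2=p_i(1-p_i)$. For $u\in\mathbb R^n$ and a fixed function $h:S\to\mathbb R$, the derivative of $\mathbf Eh$ with respect to $p$ in direction $u$ is

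$$D_uh=\sum_iu_i\big(\mathbf E[h\mid x_i=1]-\mathbf E[h\mid x_i=0]\big)=\mathbf E[hZ_u],\qquad Z_u=\sum_i\frac{u_i(x_i-p_i)}{\sigma_i^2}. \tag{3}$$

For each $x$, fix a row attaining the minimum in (1). We call it *active* and denote its coefficient vector by $a(x)$.

**Lemma 1.** *Let $r_i(x)=\alpha_ix_i+\beta_i(1-x_i)$ with $\alpha_i,\beta_i\ge0$, and put $u_i=\alpha_ip_i-\beta_i(1-p_i)$. For every nondecreasing function $G$,*

$$D_u\,G(g)\ \ge\ \mathbf E\sum_ir_i(x)\Big[G\big(g(x)\big)-G\big(g(x)-a(x)_i(2x_i-1)\big)\Big]. \tag{4}$$

*Proof.* Let $x^i$ be $x$ with bit $i$ flipped. Conditioning on $x_i$ gives $D_uh=\mathbf E\sum_ir_i(x)[h(x)-h(x^i)]$. Evaluating the active row of $x$ at $x^i$ gives $g(x^i)\le g(x)-a(x)_i(2x_i-1)$. Now use that $G$ is nondecreasing. ∎

The $r_i$ are rates of bit flips that move the model in direction $-u$. A flip may change the active row, but with this choice of direction such a change only helps. The right side of (4) involves a single row at each point.

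### B. Stochastic runtime results for MinOneMax

**Theorem 1.** *Fix integers $N>M\ge1$. There are constants $c,C>0$, depending only on $N$ and $M$, with the following property. Let $f=g$ be a MinOneMax function with $k$ rows, and let $\ln(kn)\le L\le n/64$. Consider either setting:*

a) *$\eta=0$, $\ \delta=(L/n)^{1/3}$, $\ \rho_0=c\,\delta^2/\sqrt n$, and $E=C\,n^{2/3}L^{1/3}$;*

b) *$\eta=\sqrt{L/n}$, $\ \delta=L/n$, $\ \rho_0=c\sqrt L/n$, and $E=C\sqrt{nL}$.*

*For $0<\rho\le\rho_0$ put $T=Cn^2\rho_0/\rho$. Then $\tau=\tau(g^*-E)$ satisfies*

$$\mathbf E\tau\le T\qquad\text{and}\qquad\mathbf P(\tau>jT)\le2^{-j}\quad(j=1,2,\dots).$$

For $\rho=\rho_0$ and any fixed $\epsilon>0$, the stochastic runtime is therefore $O(n^{2+\epsilon})$ with probability $1-2^{-\Omega(n^\epsilon)}$. This bound does not grow with $k$. On Closest String instances whose optimal radius is $\omega(\sqrt{nL})$, setting b) gives approximation ratio $1+o(1)$.

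The tie rule works because the probability of a tie equals, up to constant factors, the current strength of selection (Lemma 5). The pull towards the uniform model thus stays in fixed proportion to selection, however concentrated the model becomes.

### C. Runtime results for real coefficients and rugged landscapes

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $g$ be any function of the form (1), let $L\ge\ln(kn)$, and let $(L/n)^{1/5}\le\delta\le\frac14$. Let $f:S\to\mathbb R$ satisfy*

$$|f(x)-g(x)|\le\delta^{3/2}\sqrt{n/L}\qquad\text{for all }x\in S.$$

*Run Algorithm 1 on $f$ with $\eta=0$, $\ 2M\le N\le nM$, and*

$$\rho\,\frac NM\Big(1+\frac nM\Big)\le c\,\delta^2\sqrt n. \tag{5}$$

*Put $T=C\sqrt n\ln n/(\rho\delta)$. Then $\tau=\tau(\max_Sf-C\delta n)$ satisfies $\mathbf E\tau\le T$ and $\mathbf P(\tau>jT)\le2^{-j}$ for $j=1,2,\dots$*

The smallest admissible $\delta$ gives error $O(n^{4/5}L^{1/5})$. Since $\delta^2\sqrt n\ge n^{1/10}$, condition (5) holds for every $\rho\in(0,1]$ when $M=n^{1+\epsilon}$ and $N=\Theta(M\ln n)$. These are the sample sizes used for OneMax in [1]. The choice $\rho=1$, $M=n$, $N=2n$ is also allowed. For constant $\delta$ it gives UMDA an expected runtime of $O(n^{3/2}\ln n)$.

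The perturbation $f-g$ need not be random or smooth. For constant $\delta$ and polynomial $k$, its permitted size is optimal up to a factor $O(\ln n)$, by a standard hiding argument (cf. [23]). For random $z$, replace $\mathrm{OM}_z(x)$ by $n/2$ wherever the two differ by at most $\Delta<n/2$. Any $Q$ evaluations then all return $n/2$ with probability at least $1-2Qe^{-2\Delta^2/n}$.

### D. Lower bounds

We compare CE with arbitrary black-box algorithms and with two classes of heuristics.

An *annealing algorithm* starts at a uniformly random point. In step $t$ it proposes $x'$ from the current point $x$ according to a symmetric kernel $K_t$. It accepts if $f(x')\ge f(x)$, and otherwise with probability $e^{-\beta_t(f(x)-f(x'))}$. The kernels and the nondecreasing sequence $\beta_t\in[0,\infty]$ are fixed in advance. This covers simulated annealing, the Metropolis algorithm, randomized local search, and the (1+1) EA with any prescribed mutation rates.

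A *strictly elitist algorithm* chooses its next solution from its random bits and from the times and values of the earlier evaluations that set a new record. The first evaluation counts as a record. The record solutions themselves can be reconstructed from these data. This covers the variants of 1-ANT and of the Max-Min Ant System that replace the best-so-far solution only by a strictly better one.

**Theorem 3.**

a) *Let $n^5\le k\le e^n$. For every randomized black-box algorithm with $Q$ evaluations, there is a Closest String instance with at most $k$ strings on which, with probability at least $1-Qk^{-1/32}$, every evaluated solution is at least $\frac18\sqrt{n\ln k}$ below the optimum.*

b) *Let $n\le Q\le\exp(n^{1/3}/20)$. For every annealing algorithm and every strictly elitist algorithm, there is a Closest String instance with $n$ strings on which, with probability at least $1-\exp(-n^{1/3}/2)$, each of the first $Q$ evaluated solutions is at least $n/(68\ln Q)$ below the optimum.*

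By a), the error in Theorem 1 b) is optimal up to a constant factor among algorithms with $n^d$ evaluations, $d\ge1$, once $k\ge n^{32d+1}$. Part b) with $\ln Q\approx n^{1/6}$ gives error $\Omega(n^{5/6})$. This exceeds the best errors of Theorems 1 and 2, including those without the tie rule.

For $k=O(n)$, Theorem 1 b) is within a factor $O(\sqrt{\ln n})$ of an NP-hardness barrier. For $O(n)$ sets on $n$ elements, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$ [22]. Add $n$ dummy elements and take the rows $\pm\frac12a\cdot(2x-\mathbf 1)$, for $a=\mathbf 1$ and for $a=2\cdot\mathbf 1_A-\mathbf 1$ with $A$ in the set system. Discrepancy $0$ gives $\max_Sg=0$, while every $x$ defines a coloring of discrepancy at most $2|g(x)|$. Hence additive error $c\sqrt n$ is NP-hard for some $c>0$.

## IV. Conclusion

With one rule for ties, CE attains the worst-case guarantee of randomized rounding on MinOneMax functions. Without that rule it still achieves error $n^{1-\Omega(1)}$ for polynomially many rows, including rows with real coefficients in $[-1,1]$. Annealing and strictly elitist algorithms need $\exp(n^{\Omega(1)})$ evaluations to guarantee such an error.

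Our guarantees are additive and do not give exact optima. We do not know whether error $O(\sqrt{nL})$ is possible without the tie rule, with large samples, or with real coefficients. Extending the analysis to larger alphabets would bring scheduling and routing problems within reach.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. In the proof of Theorem 1 they may depend on $N$ and $M$. The inequalities of Hoeffding, Bernstein and Efron–Stein can be found in [26].

### Tools for Theorems 1 and 2

In both theorems $\delta\ge1/n$ and $L\le n$. Fix $p\in[\delta,1-\delta]^n$ and put

$$V=\sum_i\sigma_i^2,\qquad\chi(u)^2=\sum_i\frac{u_i^2}{\sigma_i^2},\qquad\chi_\infty(u)=\max_i\frac{|u_i|}{\sigma_i^2}.$$

Call $u$ *admissible* if $\|u\|_\infty\le1$ and $\chi_\infty(u)\le n$. For such $u$ we use Lemma 1 with the rates

$$r_i(x)=\begin{cases}u_ix_i/p_i&\text{if }u_i\ge0,\\ |u_i|(1-x_i)/(1-p_i)&\text{if }u_i<0.\end{cases}$$

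Put $d_i(x)=(2x_i-1)r_i(x)$. Then $\mathbf Er_i=|u_i|$ and $\mathbf Ed_i=u_i$. Define

$$t_0=\sqrt{20LV}+10L,\qquad t_u=\sqrt{20L}\,\chi(u)+10L\chi_\infty(u),$$

and note that $t_0\le C\sqrt{nL}$. Call $x$ *typical* if, for all $j$,

- $|a_j\cdot(x-p)|$ and $\big|\sum_i|x_i-p_i|-2V\big|$ are at most $t_0$, and
- $|a_j\cdot(d(x)-u)|$, $\big|\sum_ir_i(x)-\|u\|_1\big|$ and $|Z_u|$ are at most $t_u$.

**Lemma 2.** *A sample is typical with probability at least $1-10n^{-10}$. Every typical $x$ satisfies*

$$a(x)\cdot u\ge g(p+u)-g(p)-2t_0.$$

*Proof.* Consider a sum of independent centered terms, each bounded in absolute value by $B$, with total variance at most $W$. By Bernstein's inequality, its absolute value exceeds $\sqrt{20LW}+10LB$ with probability at most $2e^{-10L}$. For the first group of quantities take $(W,B)=(V,1)$. For the second take $(\chi(u)^2,\chi_\infty(u))$. A union bound over the $2k+3$ quantities proves the first claim.

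Let $\ell$ be the active row of a typical $x$. Then $\ell(p)\le g(x)+t_0\le g(p)+2t_0$ and $\ell(p+u)\ge g(p+u)$. Subtracting gives the second claim. ∎

The quantities $\sum_ir_i$, $|Z_u|$ and $t_u$ are always $O(n^2)$. Treating every sample as typical in the expectations below therefore costs only $O(n^{-8})$.

Let $y$ be a maximizer of $g$ on $[0,1]^n$ with its entries clipped to $[\delta,1-\delta]$. Then $g(y)\ge g^*-\delta n$. Our potential is

$$\Phi(p)=\sum_i\Big(y_i\ln\frac{y_i}{p_i}+(1-y_i)\ln\frac{1-y_i}{1-p_i}\Big)\in[0,n\ln n].$$

Put $\lambda_i(p)=y_i/p_i+(1-y_i)/(1-p_i)$ and $\Lambda=\sum_i\lambda_i(p)$. For $u=y-p$ we have $u_i/\sigma_i^2=y_i/p_i-(1-y_i)/(1-p_i)$. Consequently,

$$\frac{|u_i|}{\sigma_i^2}\le\lambda_i(p)\le\frac1\delta,\qquad\chi(u)^2\le\Lambda,\qquad\sum_i\frac{u_i(\frac12-p_i)}{\sigma_i^2}=\frac\Lambda2-n. \tag{6}$$

In particular, $y-p$ is admissible.

**Lemma 3.** *Write (2) as $p+\rho z$, let $p^+$ be the next model, and put $u=y-p$. Then*

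$$\Phi(p^+)-\Phi(p)\le-\rho\sum_i\frac{u_iz_i}{\sigma_i^2}+\rho^2\sum_i\lambda_i(p^+)\frac{z_i^2}{\sigma_i^2}.$$

*Proof.* Consider one summand $\varphi$ of $\Phi$ and drop the index. It is convex, with its minimum at $y\in[\delta,1-\delta]$. The clipping therefore gives $\varphi'(p^+)(p+\rho z-p^+)\ge0$, and so

$$\varphi(p^+)-\varphi(p)\le\varphi'(p^+)(p^+-p)\le\varphi'(p^+)\rho z.$$

The claim follows from $\varphi'(p)=-u/\sigma^2$ and

$$|\varphi'(p^+)-\varphi'(p)|=|p^+-p|\Big(\frac y{pp^+}+\frac{1-y}{(1-p)(1-p^+)}\Big)\le\frac{\rho|z|\lambda(p^+)}{\sigma^2}.\qquad∎$$

**Lemma 4.** *Suppose that $\mathbf E[\Phi(p^+)-\Phi(p)]\le-\mu<0$ for every model with $g(p)<g^*-E'$. Let $\tau'$ be the number of iterations until a sample has $g(x)\ge g^*-E'-\sqrt{nL}$. With $T'=2+3n\ln n/\mu$, we have $\mathbf E\tau'\le T'$ and $\mathbf P(\tau'>j\lceil2T'\rceil)\le2^{-j}$.*

*Proof.* Call an iteration *good* if its model has $g(p)\ge g^*-E'$. By Hoeffding's inequality, a good iteration produces the required sample with probability at least $1-ke^{-2L}\ge\frac12$. So the expected number of good iterations among the first $\tau'$ is at most 2. Each raises $\Phi$ by at most $n\ln n$.

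Every other iteration lowers $\Phi$ by at least $\mu$ in expectation. Sum the changes up to time $\min(\tau',t)$ and let $t\to\infty$. This bounds the expected number of other iterations by $3n\ln n/\mu$. The bound holds from every starting model, so Markov's inequality applied to consecutive blocks gives the tail estimate. ∎

Finally, we describe selection by ranks. Give a sample of fitness $v$ a *rank* $\xi$, uniform on $[\mathbf P(f<v),\mathbf P(f\le v)]$. The $N$ ranks are independent and uniform on $[0,1]$. The elite consists of the $M$ samples of largest rank.

### The proof of Theorem 1

Here $f=g$ is integer-valued. Put $\pi_v=\mathbf P(g=v)$ and $F_v=\mathbf P(g\le v)$ for $v\in\mathbb Z$. Let $U(q)$ be $N/M$ times the probability that a sample of rank $q$ is selected. Then $U'(q)$ is a positive constant times $q^{N-M-1}(1-q)^{M-1}$. The function

$$G(v)=\int_0^1U(F_{v-1}+t\pi_v)\,dt$$

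is bounded and nondecreasing, and $\mathbf E[w-p]=\mathbf E[(x-p)G(g(x))]$. We hold $G$ fixed when applying $D_u$. By (3),

$$\mathbf E\sum_i\frac{u_i(w_i-p_i)}{\sigma_i^2}=D_uG(g). \tag{7}$$

Put $e_v=G(v+1)-G(v)\ge0$. Define the *selection strength* $s$ and the tie probability $\theta$ by

$$s=\tfrac12\sum_ve_v(\pi_v+\pi_{v+1}),\qquad\theta=\mathbf P\big(g(X^{[M]})=g(X^{[M+1]})\big).$$

**Lemma 5.**

a) *$cs\le\theta\le Cs$ and $s\ge c/\sqrt n$.*

b) *$\sum_ve_v(\pi_v-\pi_{v+1})\le Cs\sqrt{L/V}$.*

*Proof.* Put

$$A_v=\int_0^1t\,U'(F_{v-1}+t\pi_v)\,dt,\qquad B_v=\int_0^1(1-t)\,U'(F_{v-1}+t\pi_v)\,dt.$$

Then $U(F_v)-G(v)=\pi_vA_v$ and $G(v+1)-U(F_v)=\pi_{v+1}B_{v+1}$. Hence $e_v=\pi_vA_v+\pi_{v+1}B_{v+1}$, which gives

$$2s=\sum_v\pi_v^2(A_v+B_v)+\sum_v\pi_v\pi_{v+1}(A_v+B_{v+1}), \tag{8}$$

$$\sum_ve_v(\pi_v-\pi_{v+1})=\sum_v\pi_v^2(A_v-B_v)+\sum_v\pi_v\pi_{v+1}(B_{v+1}-A_v). \tag{9}$$

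a) Write $\asymp$ for equality up to constant factors, and put $\omega_v=F_v^{N-M-1}(1-F_{v-1})^{M-1}$. On the middle third of $[F_{v-1},F_v]$ we have $q\ge F_v/3$ and $1-q\ge(1-F_{v-1})/3$. Thus $A_v\asymp B_v\asymp\omega_v$.

The ranks $q<q'$ of $X^{[M+1]}$ and $X^{[M]}$ have joint density proportional to $q^{N-M-1}(1-q')^{M-1}$. A tie means that both lie in one interval $[F_{v-1},F_v]$. The same estimate therefore gives $\theta\asymp\sum_v\pi_v^2\omega_v$.

If $\pi_v\le\pi_{v+1}$, then $1-F_{v-1}\le2(1-F_v)$, so $\omega_v\le2^N\omega_{v+1}$. If $\pi_{v+1}\le\pi_v$, then $F_{v+1}\le2F_v$, so $\omega_{v+1}\le2^N\omega_v$. In both cases

$$\pi_v\pi_{v+1}(\omega_v+\omega_{v+1})\le C(\pi_v^2\omega_v+\pi_{v+1}^2\omega_{v+1}).$$

By (8), $s\asymp\sum_v\pi_v^2\omega_v\asymp\theta$.

The Efron–Stein inequality gives $\mathrm{Var}\,g\le n/4$. By Chebyshev's inequality, at most $2\sqrt n+1$ levels satisfy $F_v>\frac14$ and $F_{v-1}<\frac34$. They have total mass at least $\frac12$, and each has $\omega_v\ge4^{-N}$. The Cauchy–Schwarz inequality yields $s\ge c/\sqrt n$.

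b) Put $\varepsilon=\sqrt{L/V}\ge n^{-1/2}$. If $t_0>V/3$, then $\varepsilon\ge c$, and the claim holds because its left side is at most $2s$. So assume $t_0\le V/3$. Then $V\ge30L$ and $3t_0/V\le\min(1,C\varepsilon)$.

Apply Lemma 1 with the rates $|x_i-p_i|$, which correspond to $u=0$, and with the indicator of $[v+1,\infty)$ in place of $G$. The flips that lower the active row have total rate $Q^+$, and those that raise it have total rate $Q^-$, where

$$Q^\pm=\tfrac12\Big(\sum_i|x_i-p_i|\pm a(x)\cdot(x-p)\Big).$$

We obtain $\mathbf E[Q^+;g=v+1]\le\mathbf E[Q^-;g=v]$. Always $0\le Q^\pm\le n$, and $|Q^\pm-V|\le t_0$ for typical $x$. Summing over all levels up to $v$ gives

$$F_{v+1}\le\frac{V+t_0}{V-t_0}F_v+n^{-8}\le\Big(1+\frac{3t_0}V\Big)F_v+n^{-8}. \tag{10}$$

Consider a level with $F_{v-1}\ge n^{-2}$. By (10), $F_{v+1}\le(1+C\varepsilon)F_{v-1}$. For $F_{v-1}\le q\le q'\le F_{v+1}$ it follows that

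$$U'(q')\le(q'/q)^NU'(q)\le(1+C\varepsilon)U'(q).$$

This gives $B_{v+1}-A_v\le C\varepsilon A_v$. Pairing $t$ with $1-t$ in the integral for $A_v-B_v$ gives $A_v-B_v\le C\varepsilon(A_v+B_v)$. By (8), these levels contribute at most $C\varepsilon s$ to (9).

By (10), the levels with $F_{v-1}<n^{-2}$ have total mass at most $3n^{-2}$. They contribute $O(n^{-2})$, which is $O(\varepsilon s)$ by a). ∎

The next lemma says that the expected step of CE behaves like a supergradient step for $g$, up to an error of the size of a rounding error.

**Lemma 6.** *For every admissible $u$ we have $|D_uG(g)|\le2s\|u\|_1$ and*

$$D_uG(g)\ge s\Big(g(p+u)-g(p)-C\big(\sqrt{nL}+\sqrt L\,\chi(u)+L\chi_\infty(u)\big)\Big).$$

*Proof.* A bit flip changes $G(g(x))$ by at most $e_{g(x)-1}+e_{g(x)}$. This has expectation $2s$, which proves the first claim.

Put $R^\pm=\frac12\big(\sum_ir_i(x)\pm a(x)\cdot d(x)\big)$. All coefficients are $\pm1$, so Lemma 1 reads

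$$D_uG(g)\ge\mathbf E\big[R^+e_{g(x)-1}-R^-e_{g(x)}\big].$$

Let $m=g(p+u)-g(p)-2t_0$. By Lemma 2, a typical $x$ has

$$R^+\ge\tfrac12(\|u\|_1+m)-t_u,\qquad R^-\le\tfrac12(\|u\|_1-m)+t_u.$$

Therefore

$$D_uG(g)\ge s(m-2t_u)-\frac{\|u\|_1}2\sum_ve_v(\pi_v-\pi_{v+1})-O(n^{-8}).$$

Now use $\|u\|_1\le\chi(u)\sqrt V$ and Lemma 5. ∎

*Proof of Theorem 1.* Let $u=y-p$, and take $c$ small enough that $\rho\le\frac14$. Then $p_i^+\ge p_i/2$ and $1-p_i^+\ge(1-p_i)/2$, so $\lambda_i(p^+)\le2\lambda_i(p)$.

By convexity, $(w_i-p_i)^2$ is at most the sum of $(x_i-p_i)^2$ over all $N$ samples. Also $\eta^2\le\delta\le2\sigma_i^2$ in both settings. Hence $\mathbf Ez_i^2\le(2N+1)\sigma_i^2$. Lemma 3, (6) and (7) give

$$\frac1\rho\mathbf E[\Phi(p)-\Phi(p^+)]\ge D_uG(g)+\eta\theta\Big(\frac\Lambda2-n\Big)-C\rho\Lambda. \tag{11}$$

We show that the right side is at least

$$s\big(g^*-g(p)-C_1E_0\big) \tag{12}$$

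for a constant $C_1$, where $E_0=n^{2/3}L^{1/3}$ in a) and $E_0=\sqrt{nL}$ in b).

a) Here $\eta=0$, $\Lambda\le n/\delta$ and $E_0=\delta n$. By (6), the error terms of Lemma 6 total $O(\sqrt{nL/\delta}+L/\delta)=O(\delta n)$. Since $\rho\le c\delta^2/\sqrt n$, Lemma 5 a) gives $\rho\Lambda=O(s\delta n)$. Together with $g(y)\ge g^*-\delta n$, this proves (12).

b) Here $E_0=\eta n=L/\eta$. By Lemma 5 a), there is a constant $c_1>0$ such that

$$\eta\theta(\Lambda/2-n)\ge s(c_1\eta\Lambda-CE_0). \tag{13}$$

The positive term will absorb all errors that grow with $\Lambda$. Let $H=\{i:\lambda_i(p)>9/(c_1\eta)\}$, so that $|H|\le c_1\eta\Lambda/9$. Write $u=u'+u''$, where $u''$ is the restriction of $u$ to $H$. Then

$$\|u''\|_1\le|H|,\qquad g(p+u')\ge g(y)-|H|,\qquad\chi(u')^2\le\Lambda,\qquad L\chi_\infty(u')\le CE_0.$$

Apply the second bound of Lemma 6 to $u'$ and the first to $u''$. This gives

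$$D_uG(g)\ge s\Big(g(y)-g(p)-\tfrac13c_1\eta\Lambda-C\sqrt{L\Lambda}-CE_0\Big).$$

We have $C\sqrt{L\Lambda}\le\frac13c_1\eta\Lambda+O(L/\eta)$. Since $\rho\le c\eta/\sqrt n$, Lemma 5 a) also gives $C\rho\Lambda\le\frac13sc_1\eta\Lambda$ when the constant in $\rho_0$ is small enough. Insert these bounds and (13) into (11). The terms in $\Lambda$ cancel, and $g(y)\ge g^*-L\ge g^*-E_0$ yields (12).

In both settings, a model with $g(p)<g^*-(C_1+1)E_0$ thus has expected potential decrease at least $\rho sE_0\ge c(\rho/\rho_0)L/n$. Lemma 4 applies, with

$$T'=O\Big(\frac{\rho_0}\rho\cdot\frac{n^2\ln n}L\Big)=O(n^2\rho_0/\rho).$$

Since $\sqrt{nL}\le E_0$, the theorem follows. ∎

### The proof of Theorem 2

For $A\subseteq S$, let $\partial A$ be the set of points that have a Hamming neighbor on the other side of $A$. Let $\nu$ be the uniform distribution on $S$. We use the following standard consequence of Harper's vertex-isoperimetric theorem [27]:

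$$\nu(\partial A)\ge c\min\{\nu(A),1-\nu(A)\}/\sqrt n.$$

The next lemma transfers this to all product distributions.

**Lemma 7.** *Every model satisfies $\mathbf P(\partial A)\ge c\,\mathbf P(A)(1-\mathbf P(A))/\sqrt n$.*

*Proof.* Draw $x,x'$ independently from the model. For $\zeta\in S$, let $x^\zeta$ take bit $i$ from $x$ if $\zeta_i=0$ and from $x'$ otherwise. Put $B=\{\zeta:x^\zeta\in A\}$. If $\zeta\in\partial B$, then $x^\zeta\in\partial A$, so $\mathbf P(\partial A)\ge\mathbf E\nu(\partial B)$. For every $\zeta$, the points $x^\zeta$ and $x^{\mathbf 1-\zeta}$ are independent samples. Hence

$$\mathbf P(A)(1-\mathbf P(A))=\mathbf E\,\nu\{\zeta:\zeta\in B,\ \mathbf 1-\zeta\notin B\}\le\mathbf E\min\{\nu(B),1-\nu(B)\}.$$

Apply the uniform inequality to $B$. ∎

*Proof of Theorem 2.* Put $\kappa=\delta^{3/2}\sqrt{n/L}$ and $u=y-p$. The assumption $L\le\delta^5n$ and (6) imply

$$1/\delta\le\kappa\le\sqrt n,\qquad t_0\le C\delta n,\qquad\kappa t_u\le C\delta n. \tag{14}$$

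Let $1-\Gamma$ be the rank of $X^{[M+1]}$. Then $\Gamma$ has the $\mathrm{Beta}(M+1,N-M)$ distribution, so $\mathbf E\Gamma\le\frac23$ and $\mathbf E\Gamma^{-1}=N/M$. Markov's inequality gives

$$\mathbf P(\Gamma\le\tfrac34)\ge\tfrac19,\qquad\mathbf P(\Gamma<n^{-5})\le n^{-4}. \tag{15}$$

Condition on $\Gamma$, and let $h(x)$ be the probability that a fresh sample equal to $x$ receives a rank above $1-\Gamma$. Then $\mathbf Eh=\Gamma$. There is a number $v$ with $h=1$ on $\{f>v\}$ and $h=0$ on $\{f<v\}$. The elite solutions, in random order, are independent with density $h/\Gamma$ relative to the model. Thus

$$\mathbf E\Big[\sum_i\frac{u_i(w_i-p_i)}{\sigma_i^2}\,\Big|\,\Gamma\Big]=\frac{D_uh}\Gamma. \tag{16}$$

*Step 1: the direction of selection.* Let $\Psi(t)=1/(1+e^{-(t-v)/\kappa})$ and $\psi=\Psi(1-\Psi)$. Put $J=\mathbf E\psi(g(x))$. We have $\Psi'=\psi/\kappa$ and $|\Psi''|\le\Psi'/\kappa$. For $|\alpha|\le1$, Taylor's formula therefore gives

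$$\Psi(t)-\Psi(t-\alpha)\ge\Psi'(t)(\alpha-2/\kappa).$$

By Lemmas 1 and 2,

$$D_u\Psi(g)\ge\frac J\kappa\Big(g(y)-g(p)-2t_0-t_u-\frac{2(n+t_u)}\kappa\Big)-O(n^{-8}).$$

We claim that $|h-\Psi(g)|\le6\psi(g)$ on $S$. If $|g-v|\le\kappa$, this holds because $\psi(g)>\frac16$. Otherwise $|f-g|\le\kappa$ implies that $h$ equals the indicator of $\{g>v\}$, and then $|h-\Psi(g)|\le2\psi(g)$.

By (3), it follows that $|D_uh-D_u\Psi(g)|\le6Jt_u+O(n^{-8})$. With (14) we obtain, for an absolute constant $C_2$,

$$D_uh\ge\frac J\kappa\big(g^*-g(p)-C_2\delta n\big)-O(n^{-8}). \tag{17}$$

*Step 2: the strength of selection.* We show that

$$J\ge c\,\Gamma\kappa/\sqrt n\qquad\text{if }\Gamma\le\tfrac34. \tag{18}$$

Put $P=\mathbf P(|g-v|\le2\kappa)$, so that $J\ge cP$. If $P\ge\Gamma/8$, then (18) follows from $\kappa\le\sqrt n$.

Otherwise, let $v'\in[v-\kappa,v+\kappa]$ and $A=\{g>v'\}$. The indicator of $A$ equals $h$ outside $\{|g-v|\le\kappa\}$, so $\frac78\Gamma\le\mathbf P(A)\le\frac{27}{32}$. Since $\partial A\subseteq\{|g-v'|\le1\}$, Lemma 7 gives $\mathbf P(|g-v'|\le1)\ge c\Gamma/\sqrt n$. Integrating over $v'$ yields $P\ge c\Gamma\kappa/\sqrt n$, which proves (18).

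*Step 3: the second-order term.* The functions $(x_i-p_i)/\sigma_i$ are orthonormal. Splitting into squared mean and variance, and using Bessel's inequality with $\mathbf Eh^2\le\Gamma$, we get

$$\mathbf E\Big[\sum_i\frac{(w_i-p_i)^2}{\sigma_i^2}\,\Big|\,\Gamma\Big]\le\sum_i\frac{\mathbf E[(x_i-p_i)h]^2}{\sigma_i^2\Gamma^2}+\sum_i\frac{\mathbf E[(x_i-p_i)^2h]}{M\sigma_i^2\Gamma}\le\frac{1+n/M}\Gamma.$$

*Step 4: the drift.* Suppose that $g(p)<g^*-(C_2+1)\delta n$. By (17) and (18), the quantity (16) is

- at least $c\delta\sqrt n-O(n^{-3})$ if $n^{-5}\le\Gamma\le\frac34$,
- at least $-O(n^{-8})$ if $\Gamma>\frac34$, and
- at least $-n^2$ in all cases, by (6).

By (15), its expectation is at least $c_2\delta\sqrt n$ for an absolute constant $c_2>0$. Lemma 3 with $\lambda_i(p^+)\le1/\delta$ and Step 3 now give

$$\mathbf E[\Phi(p^+)-\Phi(p)]\le-c_2\rho\delta\sqrt n+\frac{\rho^2}\delta\cdot\frac NM\Big(1+\frac nM\Big).$$

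If (5) holds with $c=c_2/2$, this is at most $-\frac12c_2\rho\delta\sqrt n$. Lemma 4 yields the stated time bounds for sampling an $x$ with $g(x)\ge g^*-C\delta n$. Such an $x$ has $f(x)\ge\max_Sf-C\delta n-2\kappa$, and $\kappa\le\delta n$. ∎

### The proof of Theorem 3

*Proof of a).* Put $r=\frac14\sqrt{n\ln k}$. We use the standard estimate

$$2^{-n}\binom nj\ge\frac{\exp(-4(n/2-j)^2/n)}{n+1}.$$

Take $j=\lfloor n/2-r\rfloor$. For fixed $x$ and uniform $z$, this gives

$$\mathbf P(\mathrm{OM}_z(x)\le n/2-r)\ge\frac{e^{-8r^2/n}}{n+1}=\frac{k^{-1/2}}{n+1}.$$

Draw $z_1,\dots,z_{k-1}$ independently, and let $z_k$ be the complement of $z_1$. Since $k\ge n^5$, we have $2^n\exp\big(-(k-1)k^{-1/2}/(n+1)\big)<1$. We can therefore fix the strings so that $g_0=\min_j\mathrm{OM}_{z_j}$ is at most $n/2-r$ on all of $S$.

Now draw $x^*$ uniformly and delete every string with $\mathrm{OM}_{z_j}(x^*)<n/2-r/2$. At least one of $z_1,z_k$ remains. The resulting instance $g$ has $g(x^*)\ge n/2-r/2$. By Hoeffding's inequality, each fixed string is deleted with probability at most $e^{-r^2/(2n)}=k^{-1/32}$.

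Fix the random bits of the algorithm and run it on $g_0$. Choose an active string for each of its $Q$ queries. With probability at least $1-Qk^{-1/32}$, none of these strings is deleted. The run on $g$ is then identical and sees only values at most $n/2-r$. Its error is at least $r/2$. Averaging over the random bits and then fixing a suitable $x^*$ proves a). ∎

*Proof of b).* Choose an integer $R\equiv n\pmod2$ with

$$\frac n{17\ln Q}\le R\le\frac n{16\ln Q}.$$

Let $a_1,\dots,a_n$ be the cyclic shifts of a vector in $\{-1,1\}^n$ with sum $R$, and put $g(x)=\min_ja_j\cdot x$. Up to an additive constant, this is a Closest String instance. Averaging the rows gives $g(x)\le R\|x\|_1/n$, so the optimum is $g(\mathbf 1)=R$.

Let $A=\{g\ge3R/4\}$ and $B=\{g<0\}$. Hoeffding's inequality gives

$$\nu(A)\le e^{-n/8},\qquad\nu(B)\le ne^{-R^2/(2n)}\le ne^{-0.69n^{1/3}}. \tag{19}$$

Every point outside $A$ has error more than $R/4\ge n/(68\ln Q)$. It remains to bound the probability of evaluating a point of $A$.

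*Annealing algorithms.* We use a density-of-states argument, in the spirit of [24]. A proposal in $A$ from a point outside $A$ is accepted, so it suffices to consider the visited states.

Let $P_t$ be the transition matrix of step $t$. Put $\beta_t'=\min(\beta_t,\ln Q)$, with $\beta'_0=0$, and $m_t(x)=2^{-n}e^{\beta_t'g(x)}$. We claim that

$$m_tP_t\le(1+1/Q)\,m_t. \tag{20}$$

If $\beta_t\le\ln Q$, then $m_t$ is reversible for $P_t$ and (20) holds. Otherwise, write

$$(m_tP_t-m_t)(x)=\sum_{x'}\big(m_t(x')P_t(x',x)-m_t(x)P_t(x,x')\big).$$

A term with $g(x')\ge g(x)$ is nonpositive, because $\beta_t\ge\beta_t'$ and $K_t$ is symmetric. A term with $g(x')<g(x)$ is at most $m_t(x)K_t(x,x')/Q$, because $g$ is integer-valued. This proves (20).

Kill the process when it enters $B$. Outside $B$ we have $m_{t-1}\le m_t$. By induction and (20), the probability of arriving at $x$ in step $t\le Q$ without having been killed earlier is at most $(1+1/Q)^tm_t(x)\le e\,m_t(x)$. Moreover, $m_t\le2^{-n}$ on $B$ and $m_t\le2^{-n}Q^R$ everywhere. The probability of visiting $A\cup B$ within $Q$ evaluations is therefore at most

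$$eQ\big(\nu(B)+Q^R\nu(A)\big). \tag{21}$$

*Strictly elitist algorithms.* We count histories, in the spirit of [25]. Run the algorithm on $x\mapsto g(x\oplus z)$ with $z$ uniform, and fix its random bits. The first value is negative with probability $\nu(B)$. Otherwise all record values lie in $\{0,\dots,R\}$.

A history of records then assigns to each of these values a time in $\{1,\dots,Q\}$ or no time. Hence all evaluated points lie in a set of at most $Q(Q+1)^{R+1}$ points that does not depend on $z$. The probability that some evaluated $x$ has $x\oplus z\in A$ is at most

$$\nu(B)+Q(Q+1)^{R+1}\nu(A). \tag{22}$$

By averaging, the same bound holds for some fixed $z$, and the masked function is again a Closest String instance up to an additive constant.

Finally, $Q^R\le e^{n/16}$, and $(Q+1)^R\le eQ^R$ because $R\le n\le Q$. By (19) and $\ln Q\le n^{1/3}/20$, both (21) and (22) are at most $\exp(-n^{1/3}/2)$ for large $n$. ∎
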